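# Submodularity, curvature and density: the optimal ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a monotone submodular function over the independent sets of a matroid. Three refinements of the ratio $1-1/e$ are known: $\frac1c(1-e^{-c})$ for curvature $c$ with respect to the optimum [18], $1-\kappa/e$ for total curvature $\kappa$ [17], and $1-(1-p)^{1/p}$ for matroids of density $p$ [7].

We give an explicit ratio $\rho(c,\kappa,p)$ that is strictly larger than all three whenever $c,p\in(0,1)$, and a polynomial-time algorithm that attains it up to $\epsilon$. The algorithm needs the curvature condition of [18] only for sets disjoint from the optimum. For every rational $p\le 1/2$, we prove that a better ratio requires exponentially many value queries. This determines the approximability of Submodular Welfare under bounded curvature for every number $k\ge2$ of players. For example, the optimal ratio under total curvature $\kappa$ is $1-\kappa(1-1/k)^k$.

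## § 1. Introduction

Let $\mathcal M=(X,\mathcal I)$ be a matroid on $n$ elements, and let $f:2^X\to\mathbb R_+$ be monotone and submodular with $f(\emptyset)=0$. Our subject is the problem

$$OPT=\max\{f(S):S\in\mathcal I\}$$

in the value oracle model, where $f$ and $\mathcal I$ are accessible only through queries.

**Greedy algorithms.** The discrete greedy algorithm has ratio $1/2$ [10]. The continuous greedy algorithm followed by pipage rounding has ratio $1-1/e$ [3]. No better constant is possible with polynomially many queries, even for uniform matroids [14].

**Curvature.** A function has *total curvature* at most $\kappa$ if every element always keeps at least a $1-\kappa$ fraction of its singleton value. Conforti and Cornuéjols [5] proved the ratio $\frac1\kappa(1-e^{-\kappa})$ for uniform matroids. Vondrák [18] extended it to all matroids and replaced $\kappa$ by a parameter $c\le\kappa$, the *curvature with respect to the optimum*. He also proved that $\frac1c(1-e^{-c})$ is the best guarantee depending on $c$ alone. Sviridenko, Vondrák and Ward [17] showed that the best guarantee depending on $\kappa$ alone is $1-\kappa/e$.

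**Density.** The *density* of $\mathcal M$ is $\min_{A\ne\emptyset}r_{\mathcal M}(A)/|A|$, where $r_{\mathcal M}$ is the rank function. For density $p$, the measured continuous greedy algorithm of Feldman, Naor and Schwartz [7] has ratio $1-(1-p)^{1/p}$. Without curvature assumptions this is optimal when $1/p$ is an integer; see [19, 8].

**Our results.** We combine the three parameters in a single guarantee. For $0<c\le\kappa\le1$, let $U$ solve

$$U(0)=1,\qquad U'=-\min\{cU,\;U-(1-\kappa)\}.$$

Its closed form is given in (2.3). For $0<p<1$, define

$$\rho(c,\kappa,p)=\frac1p\int_0^p U\Big(\frac{1-p}{p}\ln\frac1{1-t}\Big)\,dt. \tag{1.1}$$

Theorem 3.4 gives a randomized $(\rho(c,\kappa,p)-\epsilon)$-approximation with $O(n^3/\epsilon^4)$ value queries. It improves the theorem of [18] in two ways.

First, the ratio is larger. With no assumption on total curvature, it is

$$\rho(c,1,p)=\frac{1-(1-p)^{c_p/p}}{c_p}\;>\;\frac{1-e^{-c}}{c},\qquad\text{where } c_p=c+(1-c)p.$$

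With total curvature as the only assumption on $f$, it is

$$\rho(\kappa,\kappa,p)=1-\kappa(1-p)^{1/p}\;>\;1-\kappa/e.$$

Even the limit $p\to0$, which applies to all matroids, strictly exceeds the ratios of both [18] and [17] when $c<\kappa<1-(1-c)e^{-c}$.

Second, the hypothesis is weaker. In [18] the curvature condition is also imposed on sets that meet the optimum, by assigning values to multisets. We need it only for sets disjoint from the optimum.

Theorem 4.1 shows that $\rho(c,\kappa,p)$ is optimal for $c<1$ and every rational $p\le1/2$. This holds for uniform matroids, and under the stronger curvature condition of [18]. We make no optimality claim for $p>1/2$.

**Submodular Welfare.** Allocating items among $k$ players with monotone submodular utilities is the special case of a partition matroid with parts of size $k$. Its density is $1/k$. Our lower bound also holds for this problem, so its optimal ratio is $\rho(c,\kappa,1/k)$. With only one of the two curvature assumptions, this equals

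$$\frac{k}{1+c(k-1)}\Big(1-\big(1-\tfrac1k\big)^{1+c(k-1)}\Big)\qquad\text{or}\qquad 1-\kappa\big(1-\tfrac1k\big)^k .$$

| Assumption | Players | Best of [7, 17, 18] | Optimal ratio |
|---|---|---|---|
| $c=1/2$ | 2 | 0.787 | 0.862 |
| $c=1/2$ | 3 | 0.787 | 0.833 |
| $\kappa=1/2$ | 2 | 0.816 | 0.875 |
| $\kappa=1/2$ | 3 | 0.816 | 0.852 |

**Techniques.** We bound the loss of a candidate solution by a linear function of the unknown optimum, and then apply online gradient ascent [20]. This is the linearization scheme of Pedramfar and Aggarwal [15], recently used for non-monotone objectives in [2, 1, 4]. Averaging gradients along a path goes back to the potential of Filmus and Ward [9]. Curves of the form $1-e^{-xw}$, and feasibility proofs by concavity, come from [7]; see also [8]. Separate accounting for the linear part of $f$ is the idea of [17].

The new ingredients of the algorithm are an individual time schedule for each element, which makes both curvature conditions usable without loss, and the concavity of the implicitly defined map that results.

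The lower bound hides a random set, as in [13, 18, 19]. We use the form of this method in which two groups of unequal size have equal marginal values on the diagonal, called *balance* by Chen, Gao, Lin, Sun and Zhang [4]. Our work there is to construct a balanced function that satisfies both curvature conditions and has gap exactly $\rho$.

## § 2. Preliminaries

**Submodular functions.** We write $f_S(j)=f(S\cup\{j\})-f(S)$ and $f(j)=f(\{j\})$. Monotonicity and submodularity say that $0\le f_T(j)\le f_S(j)$ whenever $S\subseteq T$ and $j\notin T$.

**Curvature.** The *total curvature* of $f$ is at most $\kappa$ if $f_S(j)\ge(1-\kappa)f(j)$ whenever $j\notin S$. Following [18], the *curvature with respect to $O$* is at most $c$ if, for every $T\subseteq X$,

$$f(O\cup T)-f(O)+\sum_{j\in O\cap T}f_{(O\cup T)\setminus\{j\}}(j)\ \ge\ (1-c)f(T). \tag{2.1}$$

We say that the *outer curvature with respect to $O$* is at most $c$ if

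$$f(O\cup T)-f(O)\ \ge\ (1-c)f(T)\qquad\text{for every }T\subseteq X\setminus O. \tag{2.2}$$

Condition (2.2) is strictly weaker than (2.1). For example, if $|O|\ge2$, the function $\min\{|S\cap O|,|O|-1\}$ has outer curvature $0$ and curvature $1$ with respect to $O$. Total curvature $\kappa$ implies both conditions with $c=\kappa$, so we always assume $c\le\kappa$.

**The multilinear extension.** For $y\in[0,1]^X$, let $F(y)=\mathbf E[f(R)]$, where $R$ includes each $j$ independently with probability $y_j$. The derivative

$$\partial_jF(y)=\mathbf E[f(R\cup\{j\})-f(R\setminus\{j\})]$$

is non-increasing in every coordinate of $y$. It lies between $(1-\kappa)f(j)$ and $f(j)$.

**Matroid polytopes.** We delete all loops, so that $M:=\max_jf(j)\le OPT$, and we assume $M>0$. Let $P=\mathrm{conv}\{\mathbf 1_I:I\in\mathcal I\}$. By Edmonds [6],

$$P=\Big\{x\ge0:\ \sum_{j\in A}x_j\le r_{\mathcal M}(A)\text{ for all }A\subseteq X\Big\}.$$

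Hence $P$ is down-closed, and the density is at least $p$ exactly when $p\mathbf 1\in P$. We use two known polynomial-time routines.

- Euclidean projection onto $P$. This is separable concave maximization over a polymatroid [11], implemented by submodular minimization [16].
- Randomized pipage rounding [3]. Given $z\in P$, it returns $S\in\mathcal I$ with $\mathbf E[f(S)]\ge F(z)$, and it does not query $f$.

Running times count real arithmetic, $\exp$, $\ln$ and uniform sampling at unit cost.

**The ratio.** Put $\lambda=1-\kappa$. Define $\tau\ge0$ by $(1-c)e^{-c\tau}=\lambda$, with $\tau=\infty$ if $\kappa=1$. Then

$$U(s)=\begin{cases}e^{-cs},& s\le\tau,\\ e^{-c\tau}\big(1-c+ce^{-(s-\tau)}\big),& s\ge\tau.\end{cases} \tag{2.3}$$

This function is $C^1$, strictly decreasing and greater than $\lambda$. It satisfies

$$U+U'=\max\{(1-c)U,\lambda\}. \tag{2.4}$$

For $x\in[0,1]$ we write $c_x=c+(1-c)x$.

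**Lemma 2.1.** *Let $0<c\le\kappa\le1$ and $0<p<1$, and put $\rho_0=\int_0^1U(s)\,ds$.*

1. *$\rho(c,1,p)=(1-(1-p)^{c_p/p})/c_p$ and $\rho(\kappa,\kappa,p)=1-\kappa(1-p)^{1/p}$.*
2. *$\rho_0<\rho(c,\kappa,p)<1$, and $\rho(c,\kappa,p)\to\rho_0$ as $p\to0$.*
3. *$\rho_0\ge\max\{\frac1c(1-e^{-c}),\,1-\kappa/e\}$, strictly if $c<\kappa<1-(1-c)e^{-c}$.*
4. *If $c<1$, then $\rho(c,\kappa,p)>1-(1-p)^{1/p}$.*

*Proof.* For part 1, substitute $U(s)=e^{-cs}$ and $U(s)=\lambda+\kappa e^{-s}$, respectively, in (1.1).

For part 2, set $t=pv$ in (1.1). For $0<v\le1$, the argument of $U$ is positive and less than $(1-p)v/(1-pv)\le v$. It tends to $v$ as $p\to0$.

By (2.4), $U(s)\ge e^{-cs}$ and $U(s)\ge\lambda+\kappa e^{-s}$. The first inequality is strict for $s>\tau$, and the second is strict for small $s>0$ if $\tau>0$. The condition in part 3 says that $0<\tau<1$, so part 3 follows by integration. Part 4 follows from $U(s)\ge e^{-cs}>e^{-s}$ for $s>0$. $\square$

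## § 3. The scheduled ascent algorithm

Fix $0<c\le\kappa\le1$ and $0<p<1$, and write $\rho=\rho(c,\kappa,p)$. The algorithm maintains a point $x\in P$. From $x$ it builds an increasing path $y(t)$ that starts at $0$. The endpoint of the path is a candidate solution. If the candidate is poor, then the gradients along the path reveal a direction in which $x$ approaches the optimum.

For a scalar $x\in[0,1]$, write $\bar x=1-x$ and define

$$K(s)=e^sU(s),\qquad \phi_x(w)=e^{-w}K(\bar xw)=e^{-xw}U(\bar xw),\qquad \Phi(x,W)=\int_0^W\phi_x(w)\,dw .$$

By (2.4),

$$K'(s)=(1-c)K(s)\ \text{ for }s\le\tau,\qquad K'(s)=\lambda e^s\ \text{ for }s\ge\tau. \tag{3.1}$$

In particular $0\le K'\le K$ and $e^{-w}\le\phi_x(w)\le1$. The substitution $t=1-e^{-pw}$ in (1.1) gives

$$\Phi\Big(p,\ \frac1p\ln\frac1{1-p}\Big)=\rho. \tag{3.2}$$

**Schedules.** Each coordinate of the path waits until a time $t_0$ and then grows in two phases. The first phase will be analyzed using outer curvature, and the second using total curvature.

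**Lemma 3.1.** *Let $x\in[0,1]$ and $W>0$ satisfy $\alpha:=\Phi(x,W)<1$. There are times $0\le t_0\le t_1\le1$ and a continuous, piecewise smooth function $y$ on $[0,1]$, all given by explicit formulas, such that $y=0$ on $[0,t_0]$, $y(1)=1-e^{-xW}$, $0\le\dot y\le\alpha/(1-\alpha)$, and*

$$x(1-y)+c_x(1-t)\dot y=\dot y/\alpha\qquad\text{on }(t_0,t_1), \tag{3.3}$$

$$x(1-y)+(1-t)\dot y=\dot y/\alpha\qquad\text{on }(t_1,1), \tag{3.4}$$

$$x\,t_0=\bar x\lambda\int_{t_1}^1(1-t)\dot y\,dt. \tag{3.5}$$

*Proof.* Let $w_1=\min\{W,\tau/\bar x\}$, with $w_1=W$ if $x=1$. Let $\gamma(w)=c_x$ for $w<w_1$, and $\gamma(w)=1$ otherwise. Define $r$ on $[0,W]$ by $r(W)=0$ and $r'=\gamma r-1$. Explicitly,

$$r(w)=1-e^{-(W-w)}\ \text{ on }[w_1,W],\qquad 1-c_xr(w)=(1-c_xr(w_1))\,e^{-c_x(w_1-w)}\ \text{ on }[0,w_1].$$

Thus $r$ is nonnegative and strictly decreasing. By (3.1), we have $\phi_x'=-\gamma\phi_x+\bar x\lambda e^{-xw}\mathbf 1_{w>w_1}$, and hence

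$$(r\phi_x)'=-\phi_x+\bar x\lambda\, r\,e^{-xw}\mathbf 1_{w>w_1}.$$

Integration over $[0,W]$ gives

$$\alpha-r(0)=\bar x\lambda\int_{w_1}^Wr(w)e^{-xw}\,dw\ \ge\ 0. \tag{3.6}$$

Put $t(w)=1-r(w)/\alpha$, $t_0=t(0)$ and $t_1=t(w_1)$. Then $t_0\ge0$, and $t(\cdot)$ is an increasing bijection from $[0,W]$ to $[t_0,1]$. Define $y(t(w))=1-e^{-xw}$, and $y=0$ before time $t_0$. We have

$$\frac{dy}{dw}=x(1-y),\qquad \frac{dt}{dw}=\frac1\alpha-\gamma\cdot(1-t)\ \ge\ \frac{1-\alpha}{\alpha}.$$

These relations give (3.3), (3.4) and the bounds on $\dot y$. Multiplying (3.6) by $x/\alpha$ gives (3.5). $\square$

**The direction.** Now let $x\in[0,1]^X$, and let numbers $W_j>0$ with $\alpha_j:=\Phi(x_j,W_j)<1$ be given. Apply Lemma 3.1 to each coordinate. This produces a path $y(t)$ and times $t_{0j},t_{1j}$. Put

$$g_j(t)=\partial_jF(y(t)),\qquad m_j(t)=\begin{cases}(1-c)\,g_j(t),&t\le t_{1j},\\ \lambda f(j),&t>t_{1j},\end{cases}$$

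$$V_j=\int_0^1\big[(1-y_j)\,g_j+(1-t)\,\dot y_j\,m_j\big]\,dt. \tag{3.7}$$

Algorithm **ScheduledAscent**$(f,\mathcal M,c,\kappa,p,\epsilon)$:

1. Set $N=\lceil64n^2/\epsilon^4\rceil$, $\nu=\epsilon/(4M\sqrt N)$ and $x^1=0$. Perform Steps 2–4 for $i=1,\dots,N$.
2. For each $j$, find $W_j$ with $\rho-\epsilon/2\le\Phi(x^i_j,W_j)\le\rho-\epsilon/4$ by bisection. Build the path $y(t)$, and set $z^i=y(1)$.
3. Sample $t$ uniformly from $[0,1]$, and sample a set $R$ with independent inclusion probabilities $y_j(t)$. Let $\hat V^i_j$ be the integrand of (3.7) at time $t$, with $f(R\cup\{j\})-f(R\setminus\{j\})$ in place of $g_j(t)$, also inside $m_j$.
4. Let $x^{i+1}$ be the Euclidean projection of $x^i+\nu\hat V^i$ onto $P$.
5. Choose $i\in\{1,\dots,N\}$ uniformly, and apply pipage rounding to $z^i$.

The analysis rests on two lemmas. The first bounds the value of a candidate, and the second shows that it is feasible.

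**Lemma 3.2.** *Suppose that $f$ has total curvature at most $\kappa$ and outer curvature at most $c$ with respect to $O$. If $\alpha_j\ge\alpha>0$ for all $j$, then*

$$f(O)\ \le\ \frac1\alpha F(y(1))+V\cdot(\mathbf 1_O-x).$$

*Proof.* Write $o=\mathbf 1_O$, and let $\vee$ denote the coordinatewise maximum. We estimate $F(o\vee y(t))$ from both sides. Since $\nabla F$ is non-increasing,

$$F(o\vee y(t))\le F(y(t))+\sum_jo_j(1-y_j(t))g_j(t),\qquad\text{where } F(y(t))=\sum_j\int_0^tg_j\dot y_j\,ds. \tag{3.8}$$

For the other side, let $\tilde y_j(t)=(1-o_j)\,y_j(\min\{t,t_{1j}\})$. This is the mass acquired outside $O$ during the first phase. Because $\tilde y(s)\le y(s)$, we have $\partial_jF(\tilde y(s))\ge g_j(s)$ for all $s$. Averaging (2.2) over a random set with inclusion probabilities $\tilde y(t)$, and then integrating along $\tilde y$, we obtain

$$F(o+\tilde y(t))\ \ge\ f(O)+(1-c)F(\tilde y(t))\ \ge\ f(O)+\sum_{j\notin O}\int_0^{\min\{t,t_{1j}\}}(1-c)g_j\dot y_j\,ds .$$

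To pass from $o+\tilde y(t)$ to $o\vee y(t)$, we add the second-phase mass outside $O$. By total curvature, each unit added to coordinate $j$ gains at least $\lambda f(j)$. Therefore

$$F(o\vee y(t))\ \ge\ f(O)+\sum_j(1-o_j)\int_0^tm_j\dot y_j\,ds. \tag{3.9}$$

Combine (3.8) with (3.9) and integrate over $t\in[0,1]$. The result is $f(O)\le\sum_j\Gamma_j(o_j)$, where

$$\Gamma_j(\xi)=\int_0^1\Big[\xi(1-y_j)g_j+(1-t)\dot y_j\big(g_j-(1-\xi)m_j\big)\Big]dt .$$

The function $\Gamma_j$ is affine with slope $V_j$. Hence

$$f(O)\le\sum_j\Gamma_j(x_j)+V\cdot(o-x).$$

Consider the integrand of $\Gamma_j(x_j)$ on the three parts of the schedule.

- On $(0,t_{0j})$ it equals $x_jg_j$, which is at most $x_jf(j)$.
- On $(t_{0j},t_{1j})$ it equals $g_j\dot y_j/\alpha_j$, by (3.3) and the identity $1-(1-x_j)(1-c)=c_{x_j}$.
- On $(t_{1j},1)$ it equals $g_j\dot y_j/\alpha_j-(1-x_j)\lambda f(j)(1-t)\dot y_j$, by (3.4).

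By (3.5), the two terms containing $f(j)$ cancel after integration. Thus $\Gamma_j(x_j)\le\frac1\alpha\int_0^1g_j\dot y_j\,dt$. These bounds sum to $F(y(1))/\alpha$. $\square$

**Lemma 3.3.** *Suppose that $p\mathbf 1\in P$, $x\in P$, and $\Phi(x_j,W_j)\le\rho$ for every $j$. Then the vector $z$ with $z_j=1-e^{-x_jW_j}$ belongs to $P$.*

*Proof.* For a scalar $x\in[0,1]$, define $W(x)$ by $\Phi(x,W(x))=\rho$. It exists and is continuous, because $\phi_x(w)\ge e^{-w}$ and $\rho<1$. We claim that

$$\psi(x)=1-e^{-xW(x)}$$

is non-decreasing and concave.

The claim implies the lemma. Indeed, $\psi(0)=0$, and $\psi(p)=p$ by (3.2), so the tangent at $p$ has a slope $\theta\in[0,1]$. Then $z_j\le\psi(x_j)\le\theta x_j+(1-\theta)p$ for all $j$. Since $P$ is convex and down-closed, $z\in P$.

To prove the claim, fix $x\in(0,1)$ and write $W=W(x)$. By (3.1), the function $K'$ is locally Lipschitz, and

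$$K'-K''=cK'\ \text{ on }(0,\tau),\qquad K'-K''=0\ \text{ on }(\tau,\infty). \tag{3.10}$$

Put $q=K'(\bar xW)/K(\bar xW)\in[0,1]$ and

$$A(v)=\int_0^vwe^{-w}K'(\bar xw)\,dw,$$

$$B=\int_0^Ww^2e^{-w}K''(\bar xw)\,dw,\qquad C=\int_0^Ww^2e^{-w}(K'-K'')(\bar xw)\,dw .$$

*A bound on $A$.* We have $\phi_x'(w)=-\phi_x(w)+\bar xe^{-w}K'(\bar xw)$. Integrating,

$$\phi_x(v)=1-\Phi(x,v)+\bar x\int_0^ve^{-w}K'(\bar xw)\,dw.$$

For $v\le W$ we have $\Phi(x,v)<1$, and therefore

$$\bar xA(v)\le v\,\phi_x(v). \tag{3.11}$$

*A bound on $C$.* By (3.11), on $[0,W]$,

$$\frac{d}{dv}\,\frac{A(v)}{K(\bar xv)}=\frac{K'(\bar xv)}{K(\bar xv)^2}\big(v\phi_x(v)-\bar xA(v)\big)\ge0.$$

Let $w_1=\min\{W,\tau/\bar x\}$. The function $K-K'$ equals $cK$ up to $\tau$ and is constant afterwards. So $cK(\bar xw_1)=(1-q)K(\bar xW)$. Together with (3.10), this gives

$$C\ \le\ cW A(w_1)\ \le\ cW\,\frac{K(\bar xw_1)}{K(\bar xW)}A(W)\ =\ (1-q)\,W A(W). \tag{3.12}$$

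*Differentiation.* From now on write $A=A(W)$ and $\phi=\phi_x(W)$. The function $\Phi$ is $C^2$ on $(0,1)\times(0,\infty)$ by dominated convergence, since $K''$ is locally bounded and has at most one discontinuity. Its partial derivatives at $(x,W)$ are

$$\Phi_x=-A,\quad\Phi_W=\phi,\quad\Phi_{xx}=B,\quad\Phi_{xW}=-qW\phi,\quad\Phi_{WW}=-(1-\bar xq)\phi .$$

Differentiating $\Phi(x,W(x))=\rho$ twice yields

$$W'=A/\phi,\qquad W''=-B/\phi+2qWW'+(1-\bar xq)W'^2 .$$

In particular $W'\ge0$, so $\psi$ is non-decreasing. Also $\bar xW'\le W$ by (3.11). Integrating the derivative of $w^2e^{-w}K'(\bar xw)$ over $[0,W]$ gives the identity $qW^2\phi=2A-C-xB$. Using this identity and then (3.12),

$$\begin{aligned}
-e^{xW}\psi''&=(W+xW')^2-2W'-xW''\\
&=W^2+\frac{xB-2A}{\phi}+(1-q)\,xW'(2W-\bar xW')\\
&=(1-q)\big[W^2+xW'(2W-\bar xW')\big]-\frac C\phi\\
&\ge(1-q)\big[W^2+xW'(2W-\bar xW')-WW'\big]\\
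&=(1-q)(W-\bar xW')(W+xW')\ \ge\ 0 .
\end{aligned}$$

Thus $\psi$ is concave on $(0,1)$, and by continuity on $[0,1]$. $\square$

**Theorem 3.4.** *Let $0<c\le\kappa\le1$, $0<p<1$ and $0<\epsilon<1/2$. Suppose that $\mathcal M$ has density at least $p$, and that $f$ has total curvature at most $\kappa$ and outer curvature at most $c$ with respect to some optimal solution. Then* **ScheduledAscent** *runs in time polynomial in $n$ and $1/\epsilon$, makes $O(n^3/\epsilon^4)$ value queries, and returns $S\in\mathcal I$ with*

$$\mathbf E[f(S)]\ \ge\ (\rho(c,\kappa,p)-\epsilon)\,OPT .$$

*Proof.* Since $e^{-w}\le\phi_x(w)\le1$, Step 2 needs $O(\log(1/\epsilon))$ bisection steps per coordinate on the interval $[0,\ln(4/\epsilon)]$. Step 3 needs $n+1$ value queries. This proves the complexity bounds. Every $z^i$ lies in $P$ by Lemma 3.3.

Let $O$ be the optimal solution in the hypothesis, and let $o=\mathbf 1_O$. Lemma 3.1 gives

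$$0\le\hat V^i_j\le\Big(1+\frac{\alpha_j}{1-\alpha_j}\Big)f(j)\le\frac{4M}{\epsilon}.$$

Projection onto $P$ does not increase the distance to $o$, so

$$\|x^{i+1}-o\|^2\le\|x^i-o\|^2-2\nu\,\hat V^i\cdot(o-x^i)+16\nu^2nM^2/\epsilon^2 .$$

Summing over $i$, as in [20], we get

$$\frac1N\sum_{i=1}^N\hat V^i\cdot(o-x^i)\le\frac{n}{2\nu N}+\frac{8\nu nM^2}{\epsilon^2}=\frac{4nM}{\epsilon\sqrt N}\le\frac\epsilon2\,OPT .$$

Conditioned on the earlier iterations, the mean of $\hat V^i$ is the vector (3.7) for $x^i$. Apply Lemma 3.2 with $\alpha=\rho-\epsilon/2$, take expectations, and average over $i$. This gives

$$\mathbf E[f(S)]\ge\frac1N\sum_{i=1}^N\mathbf E[F(z^i)]\ge\Big(\rho-\frac\epsilon2\Big)\Big(1-\frac\epsilon2\Big)OPT\ge(\rho-\epsilon)\,OPT.\qquad\square$$

**Unknown parameters.** The parameters need not be supplied. The total curvature is determined by the values $f(j)$ and $f_{X\setminus\{j\}}(j)$. The density is one of $O(n^2)$ fractions, each of which can be tested by submodular minimization. If the total curvature is $0$ or the density is $1$, the greedy algorithm solves the problem exactly.

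For $c$, run the algorithm with each value $\min\{i\epsilon,\kappa\}$, $1\le i\le\lceil1/\epsilon\rceil$, and keep the best output. All outputs are feasible, since Lemma 3.3 does not involve $f$. By the differential equation for $U$, increasing $c$ by at most $\epsilon$ decreases $U(s)$ by at most $\epsilon s$. Only arguments $s\le1$ occur in (1.1), so the additional loss is at most $\epsilon$.

## § 4. Proof of optimality

We now show that Theorem 3.4 cannot be improved for $p\le1/2$, even if (2.2) is strengthened to (2.1).

**Theorem 4.1.** *Fix $0<c<1$, $c\le\kappa\le1$, a rational $p\in(0,1/2]$ and $\epsilon>0$. Consider the problem $\max\{f(S):|S|\le pn\}$, with $pn$ an integer, for monotone submodular functions that have total curvature at most $\kappa$ and satisfy (2.1) for some optimal solution $O$. Any randomized algorithm with expected ratio at least $\rho(c,\kappa,p)+\epsilon$ on this class needs $e^{\Omega(n)}$ value queries.*

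*For each fixed $k\ge2$, the same statement with $p=1/k$ holds for Submodular Welfare with $k$ players and $n$ items.*

Letting $p\to0$ and using Lemma 2.1, it follows that $\int_0^1U$ is the optimal ratio in terms of $c$ and $\kappa$ alone.

*Proof.* Put $\beta=(1-p)/p\ge1$ and $s(t)=\beta\ln\frac1{1-t}$. The ratio $\rho$ depends only on the restriction of $U$ to $[0,s(p)]$. If $\tau>s(p)$, decrease $\kappa$ until $\tau=s(p)$. This preserves $\rho$ and only shrinks the class of instances. So we may assume $e^\tau\le(1+1/\beta)^\beta$. It follows that

$$\tau\le1\qquad\text{and}\qquad(e^\tau-1)^2\le\beta. \tag{4.1}$$

The second inequality uses $(1+1/\beta)^\beta\le1+\sqrt\beta$. To see this, note that the two sides agree at $\beta=1$, and that their logarithmic derivatives satisfy

$$\ln\Big(1+\frac1\beta\Big)-\frac1{\beta+1}\ \le\ \frac1{2\beta(\beta+1)}\ \le\ \frac1{2(\beta+\sqrt\beta)} .$$

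The first step here is the trapezoid bound for $\int_\beta^{\beta+1}dv/v$.

**Construction.** For $t\in[0,1]$, let

$$u(t)=U(s(t)),\qquad h(t)=\int_0^tu(v)\,dv,\qquad\mu(t)=\max\{(1-c)u(t),\lambda\},$$

with $u(1)=\lambda$. Both $u$ and $\mu$ are non-increasing, and $\lambda\le\mu\le u\le1$. Near $t=1$, the function $u-\lambda$ is a multiple of $(1-t)^\beta$, so $u\in C^1[0,1]$. By (1.1) and (2.4),

$$h(p)=p\rho,\qquad(1-t)\,u'(t)=-\beta\,\big(u(t)-\mu(t)\big). \tag{4.2}$$

Define $H:[0,1]^2\to\mathbb R_+$ by

$$H(a,b)=\begin{cases}p\,h(a)+(1-p)\,h(b),&a\le b,\\ h(b)+p\,(a-b)\,u(b),&a\ge b.\end{cases}$$

The variable $a$ will be the fraction taken from a hidden set of size $pn$, and $b$ the fraction taken from its complement. Accordingly, we normalize the derivatives as $H_1=\frac1p\partial_aH$ and $H_2=\frac1{1-p}\partial_bH$.

**Lemma 4.2.** *The function $H$ is $C^1$ and has the following properties.*

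1. *$H(1,0)=p$, $H(t,t)=h(t)$, and $H_1(t,t)=H_2(t,t)=u(t)$.*
2. *$H_1$ and $H_2$ are non-increasing in both variables, and $\lambda\le H_2\le H_1\le1$.*
3. *$H(1,b)-H(1,0)+pa\,H_1(1,b)\ge(1-c)H(a,b)$ for all $a,b\in[0,1]$.*

*Proof of the lemma.* Differentiation gives

$$H_1=u(\min\{a,b\}),\qquad H_2=u(b)+(a-b)_+\,u'(b)/\beta .$$

These functions are continuous, and part 1 follows. They also show that $H_2\le H_1\le1$, and they give all the monotonicity statements except that of $H_2$ in $b$ on the region $b<a$.

On that region put $\theta=(1-a)/(1-b)\in[0,1]$. By (4.2),

$$H_2=\mu(b)+\theta\,\big(u(b)-\mu(b)\big)\ge\lambda .$$

Except at the one possible breakpoint of $\mu$, another use of (4.2) gives

$$\partial_bH_2=(1-\theta)\,\mu'(b)+\theta\,(1-1/\beta)\,u'(b)\le0 .$$

This proves part 2.

For part 3, we may assume $b<1$ by continuity. We have

$$H(1,b)-H(1,0)=(1-p)\int_0^b\mu(t)\,dt,\qquad H(a,b)=(1-p)h(b)+p\int_0^au(\min\{t,b\})\,dt .$$

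Also $H_1(1,b)=u(b)$. After dividing by $p$, it suffices to prove $I_1\le I_2$, where

$$I_1=\int_0^b\big((1-c)u(t)-u(b)\big)_+dt,\qquad I_2=\beta\int_0^b\big(\mu(t)-(1-c)u(t)\big)\,dt\ \ge\ 0 .$$

If $s(b)\le\tau$, then $u(b)\ge e^{-c}\ge1-c$, so $I_1=0$.

Otherwise, write $s(b)=\tau+\sigma$ and $\ell=1-e^{-\sigma}$, so that $u(b)=e^{-c\tau}(1-c\ell)$. Let $C_0=c(1-c)e^{-c\tau-\tau/\beta}$. We change variables using $dt=\beta^{-1}e^{-s/\beta}ds$. Only $s=\tau+v$ with $v\ge0$ contributes to $I_2$, and

$$I_2=C_0\int_0^\sigma(1-e^{-v})e^{-v/\beta}\,dv\ \ge\ C_0\int_0^\sigma(1-e^{-v})e^{-v}\,dv=\frac{C_0\ell^2}{2}.$$

Only $s=\tau-v$ with $v\ge0$ contributes to $I_1$, because $(1-c)U(s)\le\lambda\le u(b)$ for $s\ge\tau$. With $Z(v)=(e^{cv}-1)/c$, we obtain

$$I_1=\frac{C_0}\beta\int_0^\tau\Big(Z(v)-\frac{1-\ell}{1-c}\Big)_+e^{v/\beta}\,dv .$$

Let $Z_*=Z(\tau)$. Since $\tau\le1$, we have $Z_*\le(e^c-1)/c\le1/(1-c)$. Moreover, $e^{v/\beta}\le e^{(1-c)\tau}Z'(v)$ on $[0,\tau]$. Hence

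$$I_1\le\frac{C_0}{\beta}\,e^{(1-c)\tau}\int_0^{Z_*}\big(Z-(1-\ell)Z_*\big)_+\,dZ=\frac{C_0\ell^2}{2}\cdot\frac{e^{(1-c)\tau}Z_*^2}{\beta}.$$

Finally, convexity of $\sinh$ on $[0,\infty)$ and (4.1) give

$$e^{(1-c)\tau}Z_*^2=e^\tau\Big(\frac{2\sinh(c\tau/2)}{c}\Big)^2\le e^\tau\big(2\sinh(\tau/2)\big)^2=(e^\tau-1)^2\le\beta .$$

Thus $I_1\le I_2$, and the lemma is proved. $\square$

**The instance.** We first modify $H$ so that, near the diagonal, it depends only on the total size. Let $\delta>0$. For $(a,b)\in[0,1]^2$, put

$$t=pa+(1-p)b,\qquad d=\operatorname{sgn}(a-b)\,(|a-b|-\delta)_+,\qquad\pi(a,b)=\big(t+(1-p)d,\ t-pd\big).$$

The point $\pi(a,b)$ lies on the segment from $(a,b)$ to $(t,t)$, within $\delta$ of $(a,b)$ in each coordinate. On the strip $|a-b|\le\delta$ it equals $(t,t)$. On either side of the strip, $\pi$ is a translation. In particular, $\pi$ is continuous and preserves the coordinatewise order.

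Let $G=H\circ\pi$, with normalized derivatives $G_1,G_2$. On the strip we have $G=h(t)$. By part 1 of Lemma 4.2, the identity $G_i=H_i\circ\pi$ holds on the strip as well as outside it. So $G$ is $C^1$ and inherits part 2 of the lemma.

Set $\eta=\epsilon/2$ and $\omega=c\eta/2$. By uniform continuity of $H_1$ and $H_2$, we can fix $\delta$ so that for all large $n$ and $i=1,2$,

$$|G_i(\xi)-H_i(\xi')|\le\omega\qquad\text{whenever }\|\xi-\xi'\|_\infty\le1/(pn). \tag{4.3}$$

For $O\subseteq X$ with $|O|=pn$, define the *coordinates* of a set $S$ to be

$$a=\frac{|S\cap O|}{pn},\qquad b=\frac{|S\setminus O|}{(1-p)n}.$$

Then $t=|S|/n$. The instance is

$$f^O(S)=G(a,b)+\eta t .$$

Each marginal value of $f^O$ is $1/n$ times the average of $G_1+\eta$ or $G_2+\eta$ over an axis-parallel segment. Enlarging $S$ translates this segment in a nonnegative direction. Hence $f^O$ is monotone and submodular.

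We next check that $O$ is optimal. With $\zeta=G_1(1,0)$, we claim that

$$f^O(S)\le f^O(O)+(\zeta+\eta)\big(|S|/n-p\big)\qquad\text{for all }S. \tag{4.4}$$

It suffices to show $G(a,b)\le G(1,0)+\zeta(t-p)$. Since $G_1\ge G_2$, increasing $a$ while keeping $t$ fixed does not decrease $G$. So we may assume $b=0$ or $a=1$. In the first case the bound follows from $G_1(\cdot,0)\ge\zeta$. In the second it follows from $G_2(1,\cdot)\le G_2(1,0)\le\zeta$.

Thus $O$ is optimal, and by (4.3),

$$f^O(O)\ge H(1,0)+(\eta-\omega)p\ge p .$$

**Curvature.** All marginal values of $f^O$ lie between $(\lambda+\eta)/n$ and $(1+\eta)/n$. So the total curvature is at most $\kappa$.

Let $T$ have coordinates $(a,b)$, and let $t=|T|/n$. By (4.3) and part 3 of Lemma 4.2, the left side of (2.1) is at least

$$H(1,b)-H(1,0)+pa\,H_1(1,b)+(\eta-\omega)t\ \ge\ (1-c)H(a,b)+(\eta-\omega)t .$$

Integrating (4.3) from the origin gives $f^O(T)\le H(a,b)+(\eta+\omega)t$. Our choice of $\omega$ ensures $\eta-\omega\ge(1-c)(\eta+\omega)$. Hence (2.1) holds.

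**Analysis.** Choose $O$ uniformly among the sets of size $pn$, and let

$$f_0(S)=h(|S|/n)+\eta|S|/n .$$

This function does not depend on $O$, and $f^O(S)=f_0(S)$ whenever $|a-b|\le\delta$. Since $a-b=(a-t)/(1-p)$, Hoeffding's inequality for sampling without replacement [12] gives, for each fixed $S$,

$$\Pr[f^O(S)\ne f_0(S)]\le2e^{-2p(1-p)^2\delta^2n}.$$

Take an algorithm that makes at most $Q$ queries, and fix its random bits. Its run on $f_0$, stopped if it exceeds $Q$ queries, determines at most $Q+1$ sets, counting the output. These sets do not depend on $O$. Except with probability $(Q+1)e^{-\Omega(n)}$, the functions $f^O$ and $f_0$ agree on all of them. In that event the run on $f^O$ is identical, and by (4.2) its output has value at most

$$h(p)+\eta p=(\rho+\eta)\,p\le(\rho+\eta)\,OPT .$$

Averaging over the random bits, we find a set $O$ for which the expected ratio is at most $\rho+\epsilon/2+(Q+1)e^{-\Omega(n)}$. A ratio of $\rho+\epsilon$ therefore requires $Q=e^{\Omega(n)}$.

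For Submodular Welfare, let $p=1/k$. Partition the $n$ items uniformly at random into sets $O_1,\dots,O_k$ of equal size, and give player $i$ the utility $f^{O_i}$. Summing (4.4) over the players shows that the allocation $(O_1,\dots,O_k)$ is optimal. Its welfare is at least $kp=1$. The objective on player–item pairs is the direct sum of the utilities, so it inherits both curvature conditions.

Each $O_i$ is a uniformly random set of size $pn$. The same union bound shows that, except with probability $(Q+k)e^{-\Omega(n)}$, all $Q$ utility queries and all $k$ output bundles $S_1,\dots,S_k$ are valued according to $f_0$. Since $h$ is concave and non-decreasing, the welfare is then

$$\sum_{i=1}^kf_0(S_i)\le k\,h(1/k)+\eta=\rho+\eta ,$$

and we conclude as before. $\square$

## References

[1] V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

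[2] V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.

[3] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Computing*, 40(6):1740–1766, 2011.

[4] S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

[5] M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Math.*, 7(3):251–274, 1984.

[6] J. Edmonds. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, 69–87, 1970.

[7] M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. *Proc. of IEEE FOCS*, 570–579, 2011.

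[8] Y. Filmus, R. Schwartz and A. V. Smal. Separating coverage and submodular: maximization subject to a cardinality constraint. arXiv:2411.05553.

[9] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Computing*, 43(2):514–542, 2014.

[10] M. L. Fisher, G. L. Nemhauser and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Prog. Study*, 8:73–87, 1978.

[11] H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European J. of Operational Research*, 54(2):227–236, 1991.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. American Statistical Association*, 58:13–30, 1963.

[13] V. Mirrokni, M. Schapira and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *Proc. of ACM EC*, 70–77, 2008.

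[14] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Research*, 3(3):177–188, 1978.

[15] M. Pedramfar and V. Aggarwal. From linear to linearizable optimization. *Proc. of NeurIPS*, 2024; arXiv:2405.00065.

[16] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combinatorial Theory, Series B*, 80:346–355, 2000.

[17] M. Sviridenko, J. Vondrák and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Research*, 42(4):1197–1218, 2017.

[18] J. Vondrák. Submodularity and curvature: the optimal algorithm. *RIMS Kôkyûroku Bessatsu*, B23:253–266, 2010.

[19] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Computing*, 42(1):265–304, 2013.

[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *Proc. of ICML*, 928–936, 2003.
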